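# The Exact Pass Complexity of Convex Optimization with Subquadratic Memory and Applications to Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the convergence analysis of approximate message passing (AMP) in [Çakmak, Lu and Opper, 2024], we ask how fast *any* algorithm can solve a ridge-regularized convex problem with Gaussian data in dimension $d\to\infty$. For algorithms with $o(d^2)$ bits of memory that read the samples in a data-independent order, we determine the smallest achievable distance to the minimizer after any given number of passes. Squared error $\epsilon$ takes $(1+o(1))\ln(1/\epsilon)/\kappa$ passes, where $(e^\kappa-1)/\kappa=1/\rho_{\rm AT}$ and $\rho_{\rm AT}$ is the de Almeida–Thouless stability parameter. A sequential AMP algorithm with nearly linear memory attains this bound.

## I. Introduction

The cost of training a classifier on a large data set is usually measured in passes over the data. Gradient descent, its accelerated and limited-memory quasi-Newton variants, and incremental methods such as dual coordinate ascent [2] keep a small working memory and read the samples repeatedly. On strongly convex problems they converge geometrically. One would like to know the best possible rate, in particular when the number of samples $n$ is proportional to the dimension $d$.

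Most lower bounds restrict the way an algorithm may use the data. They allow gradients [3], gradient or proximal steps on single terms [4], or matrix-vector products [5], and they concern worst-case instances. Exact average-case rates are known for first-order methods on quadratic problems [6]. For Gaussian data, [7], [8] give the exact limits of first-order methods in estimating the parameter that generated the labels, which is a different target from the minimizer.

Much less is known when only the memory is restricted. Some regression problems need quadratic space in a single pass [9]. In noiseless regression from fresh samples, subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples [10], recently improved to $\Omega(d\log(1/\epsilon))$ [11]. We know of no earlier result that determines the optimal rate when one data set is read repeatedly, even for least squares.

AMP algorithms have long served to characterize the minimizers of random convex problems [12], [13]. For multi-class problems, Çakmak, Lu and Opper [1] introduced a matrix version $\mathcal T$ of a mapping due to Bolthausen [14]. They used it to prove that one particular AMP, initialized with the true parameter, converges at a rate given by a de Almeida–Thouless parameter $\rho_{\rm AT}<1$.

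Our main contribution is to show that the same mapping governs all algorithms with subquadratic memory, however much computation they use. After $\tau$ passes the optimal squared error is ${\rm tr}(\mathcal C^\star-\mathcal C(\tau))$, where $\mathcal C^\star$ is a static order parameter and
$$\mathcal C(\tau)=\int_{(\tau-1)_+}^{\tau}\mathcal T(\mathcal C(s))\,ds .$$
More generally, we find the optimal error for every data-independent reading order. The cyclic order is the best one, and sampling with replacement needs more than twice as many passes at high accuracy. The exact error curve is attained by an algorithm that knows the data distribution, including the true parameter. The optimal exponent is attained without that parameter.

Sequential AMP schemes were studied in [15], [16], and our use of conditional expectations as nonlinearities follows Bayes AMP [7] and incremental AMP [17]. The lower bound rests on Lemma 4, which replaces a short description of a Gaussian matrix by its action on a low-dimensional subspace. This lemma is related to presampling [18] and to the pinning lemma [19]. The induction built on it resembles arguments for pointer chasing [20].

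*Organization:* Section II determines the optimal error for a given order. Section III derives the pass complexity, and Section IV gives examples. We conclude in Section V. Auxiliary results are proved in the appendix.

### A. Notations

We let $n/d\to\alpha\in(0,\infty)$ with $K$ fixed. Calligraphic letters denote matrices of fixed size or maps between them, $\mathcal I$ is the identity, and $\le$ is the positive semi-definite order. Arguments and values of nonlinearities are row vectors. Functions act on matrices row by row, and $[f']_{jk}=\partial f_k/\partial\gamma_j$.

For matrices with $d$ rows, $\langle a,b\rangle=a^\top b/d$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. We write $a\simeq b$ if $\|a-b\|/\sqrt d\to0$ in probability. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. Mutual information $I(\cdot\,;\cdot)$ is in nats. Constants $c$ may change from line to line.

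## II. Analysis of Memory-Bounded Algorithms

Let $\omega_0\in\mathbb R^{d\times K}$ be deterministic with $\langle\omega_0,\omega_0\rangle=\mathcal I$; any other Gram matrix can be absorbed in the likelihood. The samples $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim\mathcal N(0,I/d)$ and $y_i\sim p_0(\cdot\,|\,x_i^\top\omega_0)$. The matrix $X$ has rows $x_i^\top$. The task is to compute
$$\omega^\star=\arg\min_{\omega\in\mathbb R^{d\times K}}\ \sum_{i\le n}l(x_i^\top\omega;y_i)+\frac\lambda2\|\omega\|^2,\qquad\lambda>0.\tag{1}$$
The following assumption holds throughout.

**Assumption 1.** The labels take finitely many values and $p_0>0$. The score $s(\theta;y)=\nabla_\theta\ln p_0(y|\theta)$ is bounded and has a bounded continuous Jacobian. The loss $l(\cdot\,;y)$ is nonnegative and convex, with a bounded continuous Hessian.

We use the order parameters of [1]. For $\mathcal V^\star>0$ put
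$$m(\gamma;y)=\arg\min_\theta\Big\{l(\theta;y)+\tfrac12(\theta-\gamma)\mathcal V^\star(\theta-\gamma)^\top\Big\},\qquad f=m-\gamma=-l'(m;y)(\mathcal V^\star)^{-1}.$$
Let $G_0,G,G'$ be independent standard Gaussian vectors in $\mathbb R^{1\times K}$, and let $Y\sim p_0(\cdot|G_0)$. Write $\Gamma_{\mathcal X}=G_0\mathcal B^\star+G\sqrt{\mathcal X}$ and $\Gamma^\star=\Gamma_{\mathcal C^\star}$. With $f,f'$ evaluated at $(\Gamma^\star;Y)$, $s=s(G_0;Y)$ and $\mathcal Q=\mathbb E[f']$, the order parameters solve
$$(\mathcal I+\alpha\mathcal Q)\mathcal V^\star=\lambda\mathcal I,\qquad\mathcal B^\star=\alpha\mathbb E[s^\top f],\qquad\mathcal C^\star=\alpha\mathbb E[f^\top f].\tag{2}$$
Gaussian integration by parts shows that this is the system of [1]. Let $\rho_{\rm AT}$ be the spectral radius of $\mathcal L(\mathcal H)=\alpha\mathbb E[f'^\top\mathcal Hf']$, that is, of $\alpha\mathbb E[f'\otimes f']$.

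**Proposition 1.** *The system (2) has a solution, and $\rho_{\rm AT}<1$. Moreover $\rho_{\rm AT}>0$ unless $l''(m(\Gamma^\star;Y);Y)=0$ almost surely.*

*Proof.* See Appendix A. The bound $\rho_{\rm AT}<1$ is due to [1], and existence results of this type are in [21]. ∎

Fix a solution. For $0\le\mathcal X\le\mathcal C^\star$ define
$$f_{\mathcal X}(\gamma;y)=\mathbb E f\big(\gamma+G'\sqrt{\mathcal C^\star-\mathcal X};y\big),\qquad\mathcal T(\mathcal X)=\alpha\mathbb E\big[f_{\mathcal X}(\Gamma_{\mathcal X};Y)^\top f_{\mathcal X}(\Gamma_{\mathcal X};Y)\big].\tag{3}$$
This is the mapping of [1], and $\mathcal T(\mathcal C^\star)=\mathcal C^\star$. Define $\mathcal L_{\mathcal X}$ like $\mathcal L$, with $f'_{\mathcal X}(\Gamma_{\mathcal X};Y)$ in place of $f'$.

**Lemma 1** (cf. [1, Appendix B]). *For $0\le\mathcal X,\mathcal Y\le\mathcal C^\star$,*
$$\mathcal T(\mathcal X)-\mathcal T(\mathcal Y)=\int_0^1\mathcal L_{\mathcal Y+q(\mathcal X-\mathcal Y)}(\mathcal X-\mathcal Y)\,dq.\tag{4}$$
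*The map $\mathcal L_{\mathcal X}$ is continuous in $\mathcal X$. For $\mathcal H\ge0$ we have $0\le\mathcal L_{\mathcal X}(\mathcal H)\le\mathcal L(\mathcal H)$, and likewise for the adjoints. In particular $\mathcal T$ is monotone and Lipschitz.*

*Proof.* We have $\mathcal T(\mathcal X)=\alpha\mathbb E[f(G_0\mathcal B^\star+\Psi;Y)^\top f(G_0\mathcal B^\star+\tilde\Psi;Y)]$, where $\Psi,\tilde\Psi$ are Gaussian with covariance $\mathcal C^\star$ and cross-covariance $\mathcal X$. Gaussian interpolation gives (4) for smooth $f$, and mollification extends it to our $f$. The inequalities follow from Jensen's inequality, because $f'_{\mathcal X}(\Gamma_{\mathcal X};Y)$ is a conditional expectation of the bounded continuous function $f'$. ∎

**Definition 1** (Algorithms). An *order* is a deterministic sequence $i_1,\dots,i_T$ of sample indices. An *algorithm with $M$ bits* has a random seed $\xi$ independent of the data, states $\sigma_t\in\{0,1\}^M$ with $\sigma_0$ fixed, and an output $\hat\omega$, where
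$$\sigma_t=\Phi_t(\sigma_{t-1},x_{i_t},y_{i_t},\xi),\qquad\hat\omega=\Phi(\sigma_T,\xi).$$
The maps $\Phi_t,\Phi$ are arbitrary measurable functions. They may depend on the order and on $\omega_0,p_0,l,\lambda$.

**Definition 2** (State Evolution along an Order). Let $t(i)$ be the last time up to $t$ at which sample $i$ is read. Set $\mathcal C_0=0$ and
$$\mathcal C_t=\frac1n\sum_{i\in\{i_1,\dots,i_t\}}\mathcal T(\mathcal C_{t(i)-1}).\tag{5}$$

By Lemma 1 and induction, $\mathcal C_t\le\mathcal C^\star$ and $0\le\mathcal C_{t+1}-\mathcal C_t\le\mathcal C^\star/n$.

**Theorem 1.** *Fix $\tau<\infty$, and for each $d$ take any order of length $T\le\tau n$. For every $\epsilon>0$ the following hold with probability tending to one.*

*(a) For any sequence of algorithms with $M=o(d^2)$ bits,*
$$\frac1d\|\hat\omega-\omega^\star\|^2\ge{\rm tr}(\mathcal C^\star-\mathcal C_T)-\epsilon .$$

*(b) The algorithm (7) below, with $\delta$ small enough, uses $O(d\log d)$ bits and satisfies*
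$$\frac1d\|\hat\omega-\omega^\star\|^2\le{\rm tr}(\mathcal C^\star-\mathcal C_T)+\epsilon .$$

Since the sequence of orders is arbitrary, the convergence is uniform over orders. The theorem therefore also applies to random orders independent of the data.

**Remark 1.** The condition $M=o(d^2)$ cannot be replaced by $M=O(d^2)$. With $c_\epsilon d^2$ bits one can store the labels and a rounded copy of $X$ that is close to $X$ in spectral norm. A single pass then gives error $\epsilon$.

### A. The Proof of Theorem 1(b)

Cut the order into $L=O(1/\delta)$ consecutive *slots* of at most $\delta n$ reads. Let $w_{\ell k}\le\delta$ be the fraction of samples whose last reading within the first $\ell$ slots is in slot $k$. Put $\mathcal C^{(0)}=0$ and
$$\mathcal C^{(\ell)}=\sum_{k\le\ell}w_{\ell k}\mathcal T(\mathcal C^{(k-1)}).\tag{6}$$
Let $P$ be the projection orthogonal to the columns of $\omega_0$. The algorithm starts from $\hat\omega^{(0)}=\omega_0\mathcal B^\star$ and a table $\hat u^{(0)}=0\in\mathbb R^{n\times K}$. In slot $\ell$ it computes
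$$\begin{aligned}\hat u^{(\ell)}_i&=f_{\mathcal C^{(\ell-1)}}\big(x_i^\top\hat\omega^{(\ell-1)}-\hat u_i^{(\ell-1)};y_i\big)\quad\text{for each $i$ read in the slot},\\ \hat\omega^{(\ell)}&=\omega_0\mathcal B^\star+P\Big(X^\top\hat u^{(\ell)}-\alpha\sum_{k\le\ell}w_{\ell k}\,\hat\omega^{(k-1)}\mathcal Q\Big).\end{aligned}\tag{7}$$
The other rows of the table are unchanged, and the output is $\hat\omega^{(L)}$.

The product $X^\top\hat u$ is updated whenever a row of the table changes. So each read costs $O(d)$ operations, and $O(d)$ numbers are stored. We round these to multiples of $d^{-3}$ and cap them at $d^3$. Outside an event of exponentially small probability $\|X\|_2\le c$, errors grow by a constant factor per slot, and rounding changes the iterates by $o(1)$.

Group the samples into *blocks* according to the set of slots in which they are read. Split the samples that are never read into blocks of size at most $\delta n$. The number of blocks is bounded in $d$. It suffices to argue along subsequences on which the block structure is fixed and $|b|/n\to w_b\le\delta$ for every block $b$. A subscript $b$ selects the rows in $b$.

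We need state evolution for several coupled iterations. Fix a deterministic $z\in\mathbb R^{d\times K}$ with $\langle z,z\rangle=\mathcal I$ and $\langle z,\omega_0\rangle=0$. An *AMP program* builds a finite list of matrices $v$ with $d$ rows, each with a *field* $\mathsf Sv$ with $n$ rows. It starts from $\omega_0,z$ with fields $X\omega_0,Xz$. It may concatenate listed matrices and take fixed linear combinations of their columns, doing the same to the fields. Given a listed $v$ and a function $\phi(\gamma;y,b)$ with bounded continuous Jacobian in $\gamma$, it may add the matrix $\mathsf Ru$ defined by
$$u=\phi(\mathsf Sv;y,b),\qquad\mathsf Ru=P\big(X^\top u-\alpha v\,\mathbb E\phi'\big),\qquad\mathsf S\mathsf Ru=X\mathsf Ru-u.\tag{8}$$
Expectations refer to the following limit law. The block is $b$ with probability $w_b$. Independently, the fields are centered and jointly Gaussian with covariances $\lim\langle v,\tilde v\rangle$. The field of $\omega_0$ is $G_0$, and the label is $Y\sim p_0(\cdot|G_0)$.

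**Lemma 2** (Decoupling Principle). *These limits exist. The empirical distribution of the rows of the fields, labels and block indices converges in probability to the limit law, in the Wasserstein-2 distance. Moreover,*
$$\langle\mathsf Ru,\mathsf R\tilde u\rangle\to\alpha\mathbb E[\phi^\top\tilde\phi],\qquad\langle\mathsf Ru,z\rangle\to0,\qquad X^\top u-\alpha v\,\mathbb E\phi'\simeq\mathsf Ru+\alpha\omega_0\mathbb E[s^\top\phi].$$

*Proof.* This is standard state evolution [14], [22]; see Appendix B. ∎

The AMP of [1] is, up to negligible terms and the choice of $z$, the program
$$\omega^{(1)}=\omega_0\mathcal B^\star+z\sqrt{\mathcal C^\star},\qquad u^{(j)}=f(\mathsf S\omega^{(j)};y),\qquad\omega^{(j+1)}=\omega_0\mathcal B^\star+\mathsf Ru^{(j)}.\tag{9}$$
Likewise (7) is a program, with $\hat\omega^{(\ell)}=\omega_0\mathcal B^\star+\mathsf R\hat u^{(\ell)}$. Here we replace its coefficients by their limits, which changes the iterates by $o(\sqrt d)$. All iterates are bounded by $\sqrt d$ times a polynomial in $\|X\|_2$. Hence their normalized inner products converge in every $L^p$.

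**Lemma 3.** *The following hold, with limits in $d$ taken in probability.*

1. $\lim_{j\to\infty}\limsup_d\|\omega^{(j)}-\omega^\star\|^2/d=0$.
2. $\langle P\hat\omega^{(\ell)},P\hat\omega^{(\ell)}\rangle\to\mathcal C^{(\ell)}$ *and* $\langle\omega^\star-\hat\omega^{(\ell)},\omega^\star-\hat\omega^{(\ell)}\rangle\to\mathcal C^\star-\mathcal C^{(\ell)}$.
3. $0\le{\rm tr}(\mathcal C_T-\mathcal C^{(L)})\le c\delta$.
4. *Fix $J$, and let $v$ be $\omega^{(J)}$ or some $\hat\omega^{(\ell)}$. Define its cavity version $v_{\setminus b}$ by running the same program with all nonlinearities set to zero on $b$. Then $v_{\setminus b}$ depends only on samples outside $b$, and*
$$\mathbb E\|v-v_{\setminus b}\|^2\le c_J\delta d+o(d),\qquad\mathbb E\|(\mathsf Sv)_b-X_bv_{\setminus b}\|^2\le c_J\delta w_bd+o(d).$$

*The constants $c$ and $c_J$ do not depend on $\delta$.*

*Proof.* See Appendix C. ∎

Parts 2 and 3 prove Theorem 1(b).

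### B. The Proof of Theorem 1(a)

We show that the residual of (7) is nearly orthogonal to every low-dimensional subspace that an algorithm can compute. The memory bound enters through the following lemma.

**Lemma 4.** *Let $A$ have $d$ columns and independent $\mathcal N(0,1/d)$ entries. Let $\Pi$ be a random variable, $W_0\subset\mathbb R^d$ a subspace determined by $\Pi$, and $q$ a random $d\times p$ matrix. For each $r\ge1$ there are, on an extended probability space, a subspace $W\supset W_0$ and a matrix $A'$ distributed like $A$ such that:*

1. *$W$ is a function of $(A,\Pi)$ and fresh independent randomness, and $\dim W\le\dim W_0+(r-1)p$;*
2. *$A'$ is independent of $(\Pi,q,W,AP_W)$;*
3. *$\|(A-A')P_W^\perp q\|\le\zeta\|q\|_2$, where*
$$\mathbb E\zeta^2\le\frac2d\Big(\frac{I(A;\Pi)}r+I(A;q\,|\,\Pi)\Big).$$

*Proof.* Let $q_1,\dots,q_r$ be conditionally independent copies of $q$ given $(A,\Pi)$, and put $Z=(\Pi,q_1,\dots,q_r)$. Conditional independence gives
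$$I(A;Z)\le I(A;\Pi)+rI(A;q|\Pi).$$
Let $W_i$ be spanned by $W_0$ and the columns of $q_1,\dots,q_i$. Let $U_i$ be the orthogonal complement of $W_{i-1}$ in $W_i$.

The quantity $I(A;Z)$ is the mean relative entropy of the law of $A$ given $Z$ with respect to the Gaussian law. Under the Gaussian law, restrictions to orthogonal subspaces are independent. Write $\mu_U$ for the Gaussian law of the restriction to $U$. The chain rule gives
$$\sum_{i\le r}\mathbb E\,D_{\rm KL}\big({\rm Law}(AP_{U_i}\mid Z,AP_{W_{i-1}})\,\big\|\,\mu_{U_i}\big)\le I(A;Z).$$
Choose a deterministic $i$ whose term is at most $I(A;Z)/r$. Realize the copies so that $q_i=q$ and the others are drawn from $(A,\Pi)$ with fresh randomness. Set $W=W_{i-1}$.

Talagrand's inequality [24] states that the squared Wasserstein-2 distance from any law to $\mathcal N(0,I/d)$ is at most $2/d$ times the relative entropy. Apply it conditionally on $(Z,AP_W)$ to couple $AP_{U_i}$ with a matrix $A'P_{U_i}$ of law $\mu_{U_i}$. Complete $A'$ with an independent Gaussian part on $U_i^\perp$. The conditional law of $A'$ is then the fixed Gaussian law, which gives part 2. The columns of $P_W^\perp q$ lie in $U_i$, so part 3 holds with $\zeta=\|(A-A')P_{U_i}\|$. ∎

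Fix $J$ and $\delta$. From now on $c$ does not depend on them. The letter $\nu$ denotes deterministic bounds, uniform over slots, blocks and subsequences, with
$$\lim_{J\to\infty}\limsup_{\delta\to0}\nu=0.$$

We let the given algorithm also run (7) and its cavity versions, and keep all their rounded iterates. This adds $O(d\log d)$ bits, so still $M=o(d^2)$. Let $\sigma^{(\ell)}$ be the state at the end of slot $\ell$, and put
$$e^{(\ell)}=\omega^{(J)}-\hat\omega^{(\ell)}.$$
This residual is orthogonal to $\omega_0$. By Lemma 3, its limiting Gram matrix is within $\nu$ of $\mathcal C^\star-\mathcal C^{(\ell)}$.

Call a sequence of random subspaces $V\subset\mathbb R^d$ *$\ell$-admissible* if $\dim V\le D$ for a deterministic $1\le D=o(d)$, and $V$ is a function of:

- the seed and the states $\sigma^{(1)},\dots,\sigma^{(\ell)}$;
- the samples in a fixed union $F$ of blocks of total weight at most $\sqrt\delta$;
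- additional randomness independent of the data and the seed.

Let $\eta_\ell$ be the supremum of $\limsup_d\mathbb E\|P_Ve^{(\ell)}\|^2/d$ over such sequences. We claim that
$$\eta_\ell\le c\delta\sum_{k<\ell}\eta_k+\nu,\qquad0\le\ell\le L.\tag{10}$$

*Step 1: Decomposition over blocks.* Let $V$ be $\ell$-admissible. Replacing $V$ by $PV$ does not decrease $\|P_Ve^{(\ell)}\|$, so assume that $V$ is orthogonal to $\omega_0$.

Among matrices with columns in $V$, take a net of mesh $D/\sqrt d$ in a ball of radius $c\sqrt d$, with $c$ large. Let $v$ be the point of the net closest to $P_Ve^{(\ell)}$. Given $V$, it is specified by an index with $\exp(O(D\ln(d/D)))=e^{o(d)}$ possible values. Also
$$\mathbb E\|P_Ve^{(\ell)}\|^2=\mathbb E\|v\|^2+o(d)=\mathbb E\,{\rm tr}(v^\top e^{(\ell)})+o(d).\tag{11}$$

Let $k_b$ be the last slot up to $\ell$ in which $b$ is read. If there is none, call $b$ unread and set $k_b=1$. Since $P\hat\omega^{(0)}=0$, equations (7) and (9) give
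$$\mathbb E\,{\rm tr}\,v^\top(\omega^{(J+1)}-\hat\omega^{(\ell)})=\sum_b\Xi_b,\qquad\Xi_b=\mathbb E\,{\rm tr}\Big[(X_bv)^\top(u^{(J)}-\hat u^{(\ell)})_b-\alpha w_b\,v^\top e^{(k_b-1)}\mathcal Q\Big].\tag{12}$$

Call $b$ exceptional if it lies in $F$ or is read in more than $\delta^{-1/2}$ slots. The exceptional blocks have total weight at most $(1+\tau)\sqrt\delta$. Set $\vartheta_b=1$ for these blocks, $\vartheta_b=0$ for the other unread blocks, and $\vartheta_b=\eta_{k_b-1}$ for the remaining ones. We will prove
$$|\Xi_b|\le c\,\beta_b\sqrt{w_bd\,(\vartheta_b+\nu)}+o(d),\qquad\beta_b^2=\mathbb E\|X_bv\|^2+w_b\mathbb E\|v\|^2.\tag{13}$$
Lemma 2 gives $\mathbb E\|(u^{(J)}-\hat u^{(\ell)})_b\|^2\le cw_bd+o(d)$. So (13) follows from the Cauchy–Schwarz inequality if $b$ is exceptional or $w_b=0$. Fix any other block and write $k=k_b$.

*Step 2: Applying Lemma 4.* Write $X_b=X_b\omega_0\omega_0^\top/d+AP$, where $A$ is obtained by completing $X_bP$ with independent Gaussian entries along $\omega_0$. Then $A$ is independent of $(X_b\omega_0,y_b)$ and of all other samples. Put
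$$e=\omega^{(J)}_{\setminus b}-\hat\omega^{(k-1)}_{\setminus b},\qquad q=[v,e].$$
Both matrices are orthogonal to $\omega_0$, so $X_bq=Aq$.

Suppose first that $b$ has been read. Let $F_b$ be the set of all samples that share a slot with $b$. It is a union of blocks, contains $b$, and has weight at most $\sqrt\delta$. Define
$$\Pi=\big(\xi,\ X_b\omega_0,\ y_b,\ \text{the samples in }F_b\setminus b,\ \sigma^{(1)},\dots,\sigma^{(k)}\big).$$
The components of $\Pi$ other than the states are jointly independent of $A$. Hence $I(A;\Pi)\le LM\ln2$.

Let $B$ denote the samples outside $F_b$, together with the additional randomness of $V$. Fix the components of $\Pi$ other than the states. The transition made in a slot then depends only on $A$ if the slot reads $b$, and only on $B$ otherwise. Prescribing the states therefore imposes the intersection of an event in $A$ and an event in $B$. It follows that $A$ and $B$ are independent given $\Pi$.

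Slots $k+1,\dots,\ell$ do not read $b$, and $b$ is not in $F$. So $V$ and $e$ are functions of $(\Pi,B)$. Only the net index is needed in addition to determine $q$, which gives $I(A;q|\Pi)=o(d)$.

Let $\tilde\omega$ be the stored copy of $\hat\omega^{(k-1)}_{\setminus b}$. Apply Lemma 4 with $r=\lceil\sqrt M\rceil$ and with $W_0$ the column span of $P\tilde\omega$. Then $\dim W=o(d)$ and $\mathbb E\zeta^2\to0$. Since $\|A\|_2$, $\|A'\|_2$ and $\|q\|/\sqrt d$ have bounded moments,
$$Aq=AP_Wq+A'P_W^\perp q+o(\sqrt d)\quad\text{in }L^2.\tag{14}$$

The state $\sigma^{(k)}$ is a function of $\sigma^{(k-1)}$, the seed and the samples in $F_b$. Therefore *$W$ is $(k-1)$-admissible*. With part 4 of Lemma 3 this yields
$$\mathbb E\|P_We\|^2\le(2\vartheta_b+\nu)d+o(d).\tag{15}$$

If $b$ is unread, take $\Pi=(X_b\omega_0,y_b)$, $\tilde\omega=\omega_0\mathcal B^\star$, $W_0=\{0\}$ and $r=1$. Now $A$ is independent of $(\Pi,V,e)$. So $I(A;\Pi)=0$ and $I(A;q|\Pi)=o(d)$, and (14) and (15) hold with $W=\{0\}$.

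*Step 3: The Onsager term cancels.* The matrix $e$ is independent of $A$, so $\mathbb E\|Ae\|^2=(|b|/d)\,\mathbb E\|e\|^2$. The two main terms in (14) are orthogonal in $L^2$. Comparing second moments gives
$$\mathbb E\|AP_We\|^2=\alpha w_b\mathbb E\|P_We\|^2+o(d),\qquad\mathbb E\|AP_Wv\|^2\le\mathbb E\|X_bv\|^2+o(d).\tag{16}$$
By (14)–(16),
$$\mathbb E\|Ae-A'e\|^2\le cw_bd(\vartheta_b+\nu)+o(d).\tag{17}$$

Put $a=X_b\tilde\omega$. Let $\hat f=f_{\mathcal C^{(k-1)}}(a;y_b)$ if $b$ has been read, and $\hat f=0$ otherwise. Since $W\supset W_0$, both $a$ and $\hat f$ are determined by $\mathfrak H=(\Pi,q,W,AP_W)$.

In $\Xi_b$, replace the fields and $e^{(k-1)}$ by their cavity versions using Lemma 3. Then replace $Ae$ by $A'e$ using (17) and the Lipschitz property of $f$, and expand $Av$ by (14). Up to an error of the size allowed in (13), $\Xi_b$ becomes
$$\mathbb E\,{\rm tr}\Big[(AP_Wv+A'P_W^\perp v)^\top\big(f(a+A'e;y_b)-\hat f\big)-\alpha w_b\,v^\top e\,\mathcal Q\Big].\tag{18}$$
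We now average over $A'$ given $\mathfrak H$.

The part of (18) containing $AP_Wv$ vanishes for an unread block. For a block that has been read, the rows of $A'e$ are Gaussian with covariance $\langle e,e\rangle$. By (3), each row of $\mathbb E[f(a+A'e;y_b)\,|\,\mathfrak H]-\hat f$ has norm at most
$$c\,\big\|\langle e,e\rangle^{1/2}-(\mathcal C^\star-\mathcal C^{(k-1)})^{1/2}\big\|,$$
whose limit is at most $\nu$. By (16), this part obeys (13).

By Gaussian integration by parts, the part containing $A'P_W^\perp v$ equals
$$\mathbb E\,{\rm tr}\Big[v^\top P_W^\perp e\cdot\frac1d\sum_{i\in b}\mathbb E\big[f'(a_i+(A'e)_i;y_i)\,\big|\,\mathfrak H\big]\Big].$$
By Lemmas 2 and 3, the normalized sum converges to $\alpha w_b\mathbb Ef'(\Gamma_{\mathcal X};Y)$ for some $\mathcal X$ within $\nu$ of $\mathcal C^\star$. As $f'$ is bounded and continuous, this is within $w_b\nu$ of $\alpha w_b\mathcal Q$. It cancels the last term of (18), except for $\alpha w_b\,v^\top P_We\,\mathcal Q$, which is controlled by (15). This proves (13).

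*Step 4: Summation.* We have
$$\sum_b\beta_b^2\le c\,\mathbb E\|v\|^2+o(d),\qquad\sum_bw_b\vartheta_b\le\delta\sum_{k<\ell}\eta_k+\nu,$$
and $\mathbb E\|\omega^{(J+1)}-\omega^{(J)}\|^2\le\nu d+o(d)$. Combining (11)–(13) with the Cauchy–Schwarz inequality gives
$$\mathbb E\|v\|^2\le c\,\big(\mathbb E\|v\|^2\big)^{1/2}\Big(d\,\delta\sum_{k<\ell}\eta_k+d\,\nu\Big)^{1/2}+o(d),$$
which is (10). Since $L\delta$ is bounded, Gronwall's inequality gives $\eta_L\le\nu$.

Finally, let $V$ be the column span of the difference between the output $\hat\omega$ and the stored copy of $\hat\omega^{(L)}$. This subspace is $L$-admissible, and
$$\frac1d\|\hat\omega-\omega^{(J)}\|^2\ge\frac1d\|e^{(L)}\|^2-\frac1d\|P_Ve^{(L)}\|^2-o(1)$$
in probability. The first term on the right is asymptotically within $\nu$ of ${\rm tr}(\mathcal C^\star-\mathcal C_T)$. The second has limiting mean at most $\nu$. Apply Markov's inequality and part 1 of Lemma 3, and let $\delta\to0$ and then $J\to\infty$. This proves Theorem 1. ∎

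## III. Application to the Pass Complexity

We now optimize over the order and let the number of passes grow. We must exclude directions in which the loss has curvature but no gradient, since there is nothing to compute in them.

**Assumption 2.** With $l',l''$ evaluated at $(m(\Gamma^\star;Y);Y)$, the Hessian $l''$ is not almost surely zero. Every $a\in\mathbb R^K$ with $l'a=0$ almost surely also satisfies $l''a=0$ almost surely.

Under this assumption $0<\rho_{\rm AT}<1$, so there is a unique $\kappa>0$ with
$$\frac{e^\kappa-1}\kappa=\frac1{\rho_{\rm AT}}.\tag{19}$$

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) Among all orders of length $T$, the cyclic order $1,\dots,n,1,\dots,n,\dots$ maximizes $\mathcal C_T$. For this order, $\mathcal C_{\lfloor\tau n\rfloor}$ converges to the unique solution of*
$$\mathcal C(\tau)=\int_{(\tau-1)_+}^\tau\mathcal T(\mathcal C(s))\,ds,\qquad\text{and}\qquad\lim_{\tau\to\infty}\frac1\tau\ln{\rm tr}(\mathcal C^\star-\mathcal C(\tau))=-\kappa.\tag{20}$$

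*(b) For independent uniform indices, $\mathcal C_{\lfloor\tau n\rfloor}$ converges in probability to the solution of $\dot{\mathcal C}=\mathcal T(\mathcal C)-\mathcal C$, $\mathcal C(0)=0$. The corresponding limit in (20) is $-(1-\rho_{\rm AT})$.*

*(c) For each $\kappa'<\kappa$ there are a constant $c$ and a cyclic algorithm that does not depend on $\omega_0$, with the following property. For every $\tau\in\mathbb N$, it makes $\tau$ passes with $O(d\log d)$ bits and achieves $\|\hat\omega-\omega^\star\|^2/d\le ce^{-\kappa'\tau}$ with probability tending to one.*

Let $\tau(\epsilon)$ be the infimum of all $\tau$ for which algorithms with $o(d^2)$ bits and at most $\tau n$ reads achieve $\|\hat\omega-\omega^\star\|^2/d\le\epsilon$ with probability at least $1/2$ for all large $d$. Theorems 1(a), 2(a) and 2(c) give the following.

**Corollary 1.** *Under Assumption 2, whether or not the algorithms may depend on $\omega_0$,*
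$$\tau(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}\kappa\qquad\text{as }\epsilon\to0 .$$

The objective (1) is strongly convex and, with high probability, has a bounded Hessian. So the same formula holds when $\epsilon$ bounds the excess objective value divided by $d$.

### A. Proof of Theorem 2(a) and (b)

The times $t(i)$ in (5) are distinct, and there are at most $\min(t,n)$ of them. For the cyclic order they are the latest $\min(t,n)$ times. Since $\mathcal T$ is nonnegative and monotone, and the cyclic sequence $\mathcal C_t$ increases, optimality follows by induction on $t$.

The linear interpolations of $\tau\mapsto\mathcal C_{\tau n}$ are uniformly Lipschitz. At time $\tau$, the empirical measure of the times $t(i)/n$ converges to the density $g(\tau-s)$ on $[0,\tau]$. Here $g=1_{[0,1]}$ for the cyclic order, and $g(s)=e^{-s}$ for independent indices. Hence every limit point solves
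$$\mathcal C(\tau)=\int_0^\tau g(\tau-s)\mathcal T(\mathcal C(s))\,ds .$$
The solution is unique because $\mathcal T$ is Lipschitz.

Put $\Delta=\mathcal C^\star-\mathcal C$ and $\mathcal D(\Delta)=\mathcal C^\star-\mathcal T(\mathcal C^\star-\Delta)$. The two equations become
$$\Delta(\tau)=(1-\tau)_+\mathcal C^\star+\int_{(\tau-1)_+}^\tau\mathcal D(\Delta(s))\,ds,\qquad\dot\Delta=\mathcal D(\Delta)-\Delta.\tag{21}$$

*Upper bounds.* For $\rho\in(\rho_{\rm AT},1)$, let $\mathcal P_\rho=\sum_{j\ge0}\rho^{-j}(\mathcal L^*)^j(\mathcal I)$, where $\mathcal L^*$ is the adjoint. Then $\mathcal P_\rho>0$ and $\mathcal L^*(\mathcal P_\rho)\le\rho\mathcal P_\rho$. Lemma 1 gives $\mathcal D(\Delta)\le\mathcal L(\Delta)$. So $x={\rm tr}(\mathcal P_\rho\Delta)$ satisfies, in the two cases,
$$x(\tau)\le\rho\int_{\tau-1}^\tau x(s)\,ds\quad(\tau\ge1),\qquad\dot x\le-(1-\rho)x.\tag{22}$$
The first relation holds with equality for $e^{-\kappa_\rho\tau}$, where $\kappa_\rho$ solves (19) with $\rho$ in place of $\rho_{\rm AT}$. Considering a first crossing time shows that $x(\tau)\le ce^{-\kappa_\rho\tau}$. Letting $\rho\downarrow\rho_{\rm AT}$ gives both upper bounds. In particular $\Delta(\tau)\to0$.

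*Lower bounds.* The map $\mathcal L^*$ preserves the positive semi-definite cone. By the Perron–Frobenius theorem for cones, there is a nonzero $\mathcal P\ge0$ with
$$\mathcal L^*(\mathcal P)=\alpha\mathbb E[f'\mathcal Pf'^\top]=\rho_{\rm AT}\mathcal P .$$
We first check that ${\rm tr}(\mathcal P\mathcal C^\star)>0$. Otherwise $l'(\mathcal V^\star)^{-1}\mathcal P=0$ almost surely, and Assumption 2 gives $l''(\mathcal V^\star)^{-1}\mathcal P=0$. Since $f'=-m'\,l''(\mathcal V^\star)^{-1}$, we would get $f'\mathcal P=0$, contradicting $\rho_{\rm AT}>0$.

By Lemma 1, $0\le\mathcal L^*_{\mathcal X}(\mathcal P)\le\rho_{\rm AT}\mathcal P$, so $\mathcal L^*_{\mathcal X}(\mathcal P)$ is supported on the range of $\mathcal P$. It converges to $\rho_{\rm AT}\mathcal P$ as $\mathcal X\to\mathcal C^\star$. Thus, for any $\rho\in(0,\rho_{\rm AT})$, it is at least $\rho\mathcal P$ when $\mathcal X$ is near $\mathcal C^\star$. By (4),
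$${\rm tr}(\mathcal P\mathcal D(\Delta))=\int_0^1{\rm tr}\big(\Delta\,\mathcal L^*_{\mathcal C^\star-q\Delta}(\mathcal P)\big)\,dq .$$
This is at least $\rho\,{\rm tr}(\mathcal P\Delta)$ for small $\Delta$. Keeping only small $q$ shows that it is at least a fixed positive multiple of ${\rm tr}(\mathcal P\Delta)$ for all $\Delta$.

By (21), $x={\rm tr}(\mathcal P\Delta)$ therefore has no first zero, and for large $\tau$ it satisfies (22) with the inequalities reversed. The same comparison, with $\rho\uparrow\rho_{\rm AT}$, gives both lower bounds. ∎

### B. Proof of Theorem 2(c)

We run a version of (7) with $2K$ columns. The first $K$ columns, with index $0$, estimate the true parameter. The other $K$, with index $1$, estimate the minimizer.

Let $Z=(s(G_0;Y),f(\Gamma^\star;Y))$ and $\mathcal M^\star=\alpha\mathbb E[Z^\top Z]$. By (2), $\mathcal M^\star_{01}=\mathcal B^\star$ and $\mathcal M^\star_{11}=\mathcal C^\star$. For $0\le\mathcal M\le\mathcal M^\star$, put $\Lambda=\mathcal M^\star-\mathcal M$. Take $\Psi\sim\mathcal N(0,\mathcal M)$ and $\Psi'\sim\mathcal N(0,\Lambda)$, independent of each other and of $(G_0,Y)$. We realize $\Gamma^\star$ through
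$$O=G_0[\mathcal M_{00},\mathcal M_{01}]+\Psi,\qquad\Gamma^\star=O_1+G_0\Lambda_{01}+\Psi'_1.\tag{23}$$
The likelihood of $G_0=g$ given $O$ is proportional to $\exp(gO_0^\top-\frac12g\mathcal M_{00}g^\top)$. So $(G_0,\Gamma^\star)$ is a linear function of $O$ plus an independent Gaussian vector $E=(E_0,E_1)$, whose covariance has blocks
$$\Sigma_{00}=(\mathcal I+\mathcal M_{00})^{-1},\qquad\Sigma_{10}=\Lambda_{10}\Sigma_{00},\qquad\Sigma_{11}=\Lambda_{11}+\Sigma_{10}\Lambda_{01}.\tag{24}$$

Define $h_{\mathcal M}(O;Y)=\mathbb E[Z|O,Y]$ and $\mathcal U(\mathcal M)=\alpha\mathbb E[h_{\mathcal M}^\top h_{\mathcal M}]$. Conditioning on $Y$ reweights the law of $E$ by a density at most $ce^{c\|E_0\|}$, because the score is bounded. Differentiating under the integral shows that $h_{\mathcal M}$ has a bounded continuous Jacobian. Dominated convergence shows that $\mathcal U$ is continuous.

The map $\mathcal U$ is also monotone. For $\mathcal M\le\tilde{\mathcal M}$, construct $\tilde O$ by adding an independent increment to $\Psi$. By (23) and the form of the likelihood, the law of $(G_0,\Gamma^\star)$ given $(O,\tilde O,Y)$ depends only on $(\tilde O,Y)$. Jensen's inequality then gives $\mathcal U(\mathcal M)\le\mathcal U(\tilde{\mathcal M})\le\mathcal M^\star$.

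*The algorithm.* Divide each pass into the same $N$ nearly equal slots. Start from $o^{(0)}=0$, $\hat u=0$ and $\mathcal M^{(0)}=0$, and write $h_k=h_{\mathcal M^{(k)}}$. In slot $\ell$, update
$$\hat u_i\leftarrow h_{\ell-1}(x_i^\top o^{(\ell-1)}-\hat u_i;y_i)$$
for each sample in the slot. Then set
$$o^{(\ell)}=X^\top\hat u-\frac\alpha N\sum_{k=(\ell-N)_+}^{\ell-1}o^{(k)}\,\mathbb Eh_k',\qquad\mathcal M^{(\ell)}=\frac1N\sum_{k=(\ell-N)_+}^{\ell-1}\mathcal U(\mathcal M^{(k)}).\tag{25}$$
The output is $o^{(\ell)}_1$, and numbers are rounded as before. The algorithm uses $p_0$ but not $\omega_0$.

We claim that, for $j>\ell$, the limiting fields of $(\omega_0,o^{(\ell)},\omega^{(j)})$ have the law of $(G_0,O,\Gamma^\star)$ in (23) with $\mathcal M=\mathcal M^{(\ell)}$. This is clear for $\ell=0$. For the inductive step, use Lemma 2 and the identity $\alpha\mathbb E[Z^\top h_k]=\mathcal U(\mathcal M^{(k)})$. They give
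$$o^{(\ell)}\simeq\mathsf R\hat u+\omega_0[\mathcal M_{00},\mathcal M_{01}],\qquad\langle\mathsf R\hat u,\mathsf R\hat u\rangle\to\mathcal M,\qquad\langle\mathsf Ru^{(j-1)},\mathsf R\hat u\rangle\to[\mathcal M_{10},\mathcal M_{11}],$$
which are the required covariances. Letting $j\to\infty$, we obtain
$$\frac1d\|o_1^{(\ell)}-\omega^\star\|^2\to{\rm tr}\,\Lambda^{(\ell)}_{11}+\|\Lambda^{(\ell)}_{01}\|^2.\tag{26}$$

*Global convergence.* By monotonicity, $\mathcal M^{(\ell)}$ increases to a fixed point of $\mathcal U$. At this fixed point put $\tilde f=f-\mathbb E[f|O,Y]$. Then $\alpha\mathbb E[s^\top\tilde f]=\Lambda_{01}$ and $\alpha\mathbb E[f^\top\tilde f]=\Lambda_{11}$. Integrate by parts in $E$, including the factor $p_0(Y|G_0)$, to get
$$\alpha\mathbb E[\Gamma^{\star\top}\tilde f]=\alpha\mathbb E[E_1^\top\tilde f]=\alpha\Sigma_{11}\mathcal Q+\Sigma_{10}\Lambda_{01}.$$
Since $m=\Gamma^\star+f$, (24) gives $\alpha\mathbb E[m^\top\tilde f]=\Sigma_{11}(\mathcal I+\alpha\mathcal Q)$. Multiplying by $\mathcal V^\star$ and using (2) yields
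$$\lambda\,{\rm tr}\,\Sigma_{11}=-\alpha\,\mathbb E\,{\rm tr}\,{\rm Cov}\big(m,\,l'(m;Y)\mid O,Y\big)\le0,$$
because $l'(\cdot\,;Y)$ is monotone. Hence $\Lambda_{11}=0$ at the fixed point, and then $\Lambda_{01}=0$ as well.

*The rate.* The matrix $\Lambda^{(\ell)}-\Lambda^{(\infty)}$ is positive semi-definite and its $00$ block tends to zero. Thus $\|\Lambda^{(\ell)}_{01}\|^2=o({\rm tr}\,\Lambda^{(\ell)}_{11})$. As $f'$ is bounded and continuous, (23) gives, along this sequence,
$$f(\Gamma^\star;Y)-f(O_1;Y)=\Psi'_1f'(O_1;Y)+o\big(\sqrt{{\rm tr}\,\Lambda_{11}}\big)\quad\text{in }L^2.$$
Here $\Psi'_1$ is independent of $(O_1,Y)$, and this pair converges in law to $(\Gamma^\star,Y)$. The conditional mean predicts $f(\Gamma^\star;Y)$ at least as well as $f(O_1;Y)$ does. Therefore
$$\big(\mathcal M^\star-\mathcal U(\mathcal M^{(\ell)})\big)_{11}\le\mathcal L(\Lambda^{(\ell)}_{11})+o({\rm tr}\,\Lambda^{(\ell)}_{11})\,\mathcal I.$$
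By (25), $x_\ell={\rm tr}(\mathcal P_\rho\Lambda^{(\ell)}_{11})$ satisfies
$$x_\ell\le\frac{\rho+o(1)}N\sum_{j=1}^Nx_{\ell-j}.$$
Given $\kappa'<\kappa$, equation (19) lets us choose $\rho>\rho_{\rm AT}$ and $N$ with $\frac\rho N\sum_{j=1}^Ne^{\kappa'j/N}<1$. Induction gives $x_\ell\le ce^{-\kappa'\ell/N}$. Together with (26), this proves (c). ∎

## IV. Examples

*Multi-class classification.* Take $K\ge2$ classes, a softmax likelihood of any fixed signal strength, and the cross-entropy loss. Assumption 1 holds. To check Assumption 2, note that $l'a=\sum_kp_ka_k-a_Y$, where all the predicted probabilities $p_k$ are positive. With positive probability $Y$ is an index at which $a$ is largest. So $l'a=0$ almost surely forces $a$ to be constant, and constant vectors lie in the kernel of $l''\ne0$. Corollary 1 thus holds for softmax regression at every $\alpha>0$ and $\lambda>0$.

*Comparison of reading orders.* The squared error decays with the following exponents per $n$ reads.

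| Method | Exponent |
|---|---|
| Best algorithm, sampling with replacement | $1-\rho_{\rm AT}$ |
| Bound of [1] for parallel AMP | $\ln(1/\rho_{\rm AT})$ |
| Best algorithm, cyclic order | $\kappa$ |

Equation (19) implies $\kappa>2(1-\rho_{\rm AT})$ and $\ln(1/\rho_{\rm AT})<\kappa<2\ln(1/\rho_{\rm AT})$. So sampling with replacement loses more than a factor of two. The AMP of [1] is within a factor of two of every algorithm in Definition 1 with subquadratic memory.

*Least squares.* Let $K=1$, $y=\pm1$ and $l=(\theta-y)^2/2$. Assumption 2 holds, because $f=0$ almost surely would force $\Gamma^\star=0$ by (2), whereas $f(0;y)\neq0$. Here $\rho_{\rm AT}=\alpha/(1+\mathcal V^\star)^2$, and solving (2) gives
$$\rho_{\rm AT}=\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^2,\qquad\chi=\frac{\lambda+(\sqrt\alpha+1)^2}{\lambda+(\sqrt\alpha-1)^2}.$$
For $\alpha\ge1$, $\chi$ is the limiting condition number of the Hessian. Taking $\alpha=1$ and $\lambda\to0$ makes $\chi$ arbitrarily large, and then $\kappa\sim8/\sqrt\chi$. About $\frac18\sqrt\chi\,\ln(1/\epsilon)$ passes are therefore necessary and sufficient. The classical square-root lower bound for gradient methods [3] thus extends to arbitrary streaming algorithms with subquadratic memory.

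If the labels are independent of the features, then $\mathcal T(x)=\rho_{\rm AT}(1+x)$. The optimal error after one pass is then exactly $(1-\rho_{\rm AT})^{-1}-e^{\rho_{\rm AT}}$.

## V. Conclusion

We have determined the optimal error of algorithms with subquadratic memory on a class of random convex problems that includes softmax regression. The mapping $\mathcal T$ gives the error for every data-independent reading order, and the de Almeida–Thouless parameter gives the number of passes needed at high accuracy.

Three questions remain open. Our results do not cover orders chosen from the data, such as importance sampling. For algorithms that do not know $\omega_0$, we have the optimal exponent but only bounds on the error after a fixed number of passes. Finally, the limit $d\to\infty$ is taken before $\epsilon\to0$, so accuracies that are polynomially small in $d$ would require a quantitative version of the argument.

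## Appendix A: Proof of Proposition 1

Differentiating the optimality condition of $m$ gives $f'=-l''(\mathcal V+l'')^{-1}$. Equivalently,
$$f'=-\mathcal V^{1/2}H\mathcal V^{-1/2},\qquad H=\mathcal I-\mathcal V^{1/2}(\mathcal V+l'')^{-1}\mathcal V^{1/2}.$$
We have $0\le H\le\mathcal I$ and $0\le-f'\mathcal V\le l''$.

The continuous map
$$(\mathcal B,\ \mathcal C,\ \mathcal V-\lambda\mathcal I)\mapsto\alpha\,\big(\mathbb E[s^\top f],\ \mathbb E[f^\top f],\ -\mathbb E[f']\mathcal V\big)$$
preserves the closed convex cone on which the last two entries are positive semi-definite. By Schaefer's fixed-point theorem, it suffices to bound all solutions of (2) with $\alpha$ replaced by any $\alpha'\in[0,\alpha]$.

For such a solution $\mathcal V$ is bounded because $l''$ is. Gaussian integration by parts gives
$$\alpha'\mathbb E[m^\top f]=(\mathcal B^\top\mathcal B+\mathcal C)(\mathcal I+\alpha'\mathcal Q).$$
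Multiply by $\mathcal V$, and use the convexity and nonnegativity of $l$:
$$\lambda\,{\rm tr}(\mathcal B^\top\mathcal B+\mathcal C)=-\alpha'\mathbb E[l'(m;Y)m^\top]\le\alpha\max_yl(0;y).$$
This proves existence.

The map $\mathcal L$ is similar to the self-adjoint positive map $\Delta\mapsto\alpha\mathbb E[H\Delta H]$. This map sends $\mathcal I$ to
$$\alpha\mathbb E[H^2]\le\alpha\mathbb E[H]=\mathcal I-\lambda(\mathcal V^\star)^{-1}<\mathcal I,$$
so $\rho_{\rm AT}<1$. Its spectral radius vanishes only if $H=0$ almost surely, that is, if $l''=0$ almost surely. ∎

## Appendix B: Proof of Lemma 2

We use the conditioning method of [14] in the form of [23]. The matrix $A=XP$ is Gaussian on the range of $P$ and independent of $(X\omega_0,y)$. The program multiplies $A$ and $A^\top$ by finitely many adaptively chosen vectors. Orthonormalize these in order of appearance, to obtain $r_1,r_2,\dots$ in the range of $P$ and $h_1,h_2,\dots$ in $\mathbb R^n$. Insert an arbitrary new unit vector whenever a vector is already in the span.

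Outside the span of the earlier $h_j$, the vector $\sqrt d\,Ar_k$ agrees with a standard Gaussian vector $g_k$ that is independent of the past. Define $g'_j$ from $A^\top h_j$ in the same way, and put
$$S=d^{-1/2}\sum_kg_kr_k^\top,\qquad R=d^{-1/2}\sum_jg'_jh_j^\top.$$
Then $\sqrt d\,(S+R^\top-A)r_k=\sum_jZ_{jk}h_j$. Here $Z_{jk}=h_j^\top g_k$ if $h_j$ came first, and $Z_{jk}=r_k^\top g'_j$ otherwise. Each $Z_{jk}$ is standard normal, and the transposed identity also holds. Thus
$$Av\simeq Sv+R^\top v,\qquad A^\top u\simeq Ru+S^\top u$$
for all matrices multiplied by the program.

We argue by induction, with the hypothesis $\mathsf Sv\simeq X\omega_0\langle\omega_0,v\rangle+Sv$. The rows of $(X\omega_0,y,g_1,g_2,\dots)$ are i.i.d., and the law of large numbers holds uniformly over bounded coefficients of the $g_k$. This gives the empirical law. With Gaussian integration by parts it also gives $S^\top u\simeq\alpha Pv\,\mathbb E\phi'$, and hence $\mathsf Ru\simeq Ru$.

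The map $R$ is asymptotically isometric on the span of the $h_j$, with range asymptotically orthogonal to $z$. This gives the stated inner products. It also gives
$$\mathsf S\mathsf Ru\simeq S\,\mathsf Ru+R^\top Ru-u\simeq S\,\mathsf Ru,$$
which closes the induction. The last assertion follows from $\mathbb E[G_0^\top\phi]=\mathbb E[s^\top\phi]+\lim\langle\omega_0,v\rangle\,\mathbb E\phi'$. ∎

## Appendix C: Proof of Lemma 3

*Part 1.* We follow [1]. By Lemma 2 and (2), the field of each $\omega^{(j)}$ has the law of $\Gamma^\star$. Put
$$\Delta_j=\mathcal C^\star-\lim\langle P\omega^{(j)},P\omega^{(j+1)}\rangle .$$
Then $\Delta_1=\mathcal C^\star$ and $\Delta_{j+1}=\mathcal C^\star-\mathcal T(\mathcal C^\star-\Delta_j)\le\mathcal L(\Delta_j)$, so $\Delta_j\to0$. Both $\|\omega^{(j+1)}-\omega^{(j)}\|^2/d$ and $\|u^{(j)}-u^{(j-1)}\|^2/d$ converge to $2\,{\rm tr}\,\Delta_j$. Moreover,
$$X\omega^{(j)}=m(\mathsf S\omega^{(j)};y)+u^{(j-1)}-u^{(j)},\qquad X^\top u^{(j)}\simeq\omega^{(j+1)}+\alpha\omega^{(j)}\mathcal Q.$$
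By (2), the gradient of (1) at $\omega^{(j)}$ is therefore
$$(\omega^{(j)}-\omega^{(j+1)})\mathcal V^\star+O(\|u^{(j)}-u^{(j-1)}\|)+o(\sqrt d).$$
Strong convexity gives the claim.

*Part 2.* We show by induction on $\ell$ that, for all $j>\ell$,
$$\lim\langle P\hat\omega^{(\ell)},P\hat\omega^{(\ell)}\rangle=\lim\langle P\hat\omega^{(\ell)},P\omega^{(j)}\rangle=\mathcal C^{(\ell)}.$$
This is clear for $\ell=0$. Suppose it holds below $\ell$, and let $k\le\ell$. The limiting field of $\omega^{(j-1)}$ is then that of $\hat\omega^{(k-1)}$ plus a Gaussian vector of covariance $\mathcal C^\star-\mathcal C^{(k-1)}$, independent of that field and of $Y$.

So on a block last read in slot $k$, the limit of $\hat u^{(\ell)}$ is a conditional expectation of the limit of $u^{(j-1)}$. Its mean Jacobian is $\mathcal Q$, which confirms that (7) has the form (8). Lemma 2 and (6) complete the induction. The Gram matrix of $\omega^{(j)}-\hat\omega^{(\ell)}$ thus tends to $\mathcal C^\star-\mathcal C^{(\ell)}$. Now let $j\to\infty$ and use part 1.

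*Part 3.* Let $t_\ell$ be the time at which slot $\ell$ ends. If $t(i)$ lies in slot $k$, then
$$\mathcal C_{t_{k-1}}\le\mathcal C_{t(i)-1}\le\mathcal C_{t_{k-1}}+\delta\mathcal C^\star .$$
By monotonicity and induction, $\mathcal C^{(\ell)}\le\mathcal C_{t_\ell}$. Since $\mathcal T$ is Lipschitz, $\pi_\ell={\rm tr}(\mathcal C_{t_\ell}-\mathcal C^{(\ell)})$ satisfies $\pi_\ell\le c\delta+c\delta\sum_{k<\ell}\pi_k$. Gronwall's inequality gives $\pi_L\le c\delta$.

*Part 4.* In a cavity program every table vanishes on $b$. So its iterates do not involve the samples in $b$, and $(\mathsf Sv_{\setminus b})_b=X_bv_{\setminus b}$. Apply Lemma 2 to all the programs jointly. The limit $\pi$ of $\|v-v_{\setminus b}\|^2/d$ is also the mean squared difference of the two limiting fields, on every block.

The nonlinearities have a common Lipschitz constant and bounded second moments. Hence $\pi_\ell\le cw_b+c\delta\sum_{k<\ell}\pi_k$ for (7). For (9) we have $\pi_1=0$ and $\pi_{j+1}\le cw_b+c\pi_j$. As $w_b\le\delta$, both bounds follow. ∎
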